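# How fast do mixtures of mutual complete dependence approximate a copula?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Sobolev norm, copulas of mutually completely dependent (m.c.d.) random variables approximate no other copula, whereas their mixtures approximate every copula. We determine how fast. The supremum, over all bivariate copulas, of the squared Sobolev distance to the averages of $n$ m.c.d. copulas is exactly $(3n-1)/(6n^3)$. Thus the worst-case error has order $1/n$, instead of the order $1/\sqrt n$ guaranteed by Hilbert space geometry.

If arbitrary weights are allowed, the squared distance of each fixed copula is at most $(1+o(1))/(6n^2)$. For copulas with an a.e. positive density we find its exact asymptotics, in terms of partitions of the square that are independent of each coordinate. Within this class, the independence copula is asymptotically the unique hardest one to approximate.

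*Key words:* Copula, Mutual complete dependence, Sobolev norm, Birkhoff's theorem, Quantization

*MSC:* primary 62H05; secondary 41A25, 62H20.

## 1 Introduction

Two random variables are mutually completely dependent (m.c.d.) if each is almost surely a Borel function of the other. The copulas of such pairs are uniformly dense in the set of all copulas [9, 12]. Siburg and Stoimenov [19] showed that this phenomenon disappears under the Sobolev norm

$$\|C\|=\Big(\int_{[0,1]^2}|\nabla C|^2\,d\lambda\Big)^{1/2}.$$

The m.c.d. copulas are exactly the copulas of norm one, so they form a closed set. Ruankong et al. [17] identified this set as the Sobolev closure of the shuffles of Min. The same geometry underlies the dependence measure of [3, 4]; see [18] for recent work on metric projections in it.

Suppose now that mutual complete dependence holds within each of $n$ hidden regimes, all with the same margins. The copula is then a mixture

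$$A=p_1S_1+\dots+p_nS_n \tag{1}$$

of m.c.d. copulas $S_k$. A single regime cannot imitate any other kind of dependence. How well can $n$ regimes do? Let $\alpha_n(C)$ be the Sobolev distance from $C$ to the mixtures (1) with equal weights, and $\beta_n(C)$ the distance to those with arbitrary weights.

That both distances tend to zero is a continuous form of Birkhoff's theorem on doubly stochastic matrices. Results of this kind go back to Brown [2] and Kim [8], who worked with Markov operators. In our setting, uniform convergence of copulas implies weak Sobolev convergence, so Mazur's lemma applies. Maurey's sampling argument [15] then gives

$$\alpha_n(C)^2\le \frac{1-\|C\|^2}{n}\le\frac1{3n}. \tag{2}$$

We know of no better general estimate in the literature. The order in (2) cannot be improved for arbitrary bounded subsets of a Hilbert space.

Copulas behave much better. We prove that, for every $n\ge1$,

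$$\sup_C\ \alpha_n(C)^2=\frac{3n-1}{6n^3}. \tag{3}$$

For $n\geq 2$ the supremum is not attained. In particular, independence is not the worst case. It regains its extremal role asymptotically when the weights are free. Every copula satisfies $\limsup n^2\beta_n(C)^2\le 1/6$, and if $C$ has an a.e. positive density, then

$$\lim_{n\to\infty}n^2\beta_n(C)^2=\frac{\kappa(C)^3}{6}. \tag{4}$$

Here $\kappa(C)\in(0,1]$ is given by a variational formula, and it equals $1$ only for the independence copula.

The difficulty is that the Sobolev norm involves both families of conditional distributions. The bijections behind the $S_k$ must discretize one family while their inverses discretize the other. We show that these two tasks can be solved separately, provided that the solutions have matching bivariate laws.

Several ingredients have classical sources. Our construction of the bijections refines the cutting argument for shuffles in [12], and we use systematic sampling [11]. The upper bound in (3) was suggested by the unbiased matrix rounding of Doerr et al. [5], which controls initial row and column sums simultaneously and is its discrete counterpart. Formula (4) is an analogue of Zador's theorem in quantization [6], although the uniform margins change the constant.

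Section 2 fixes the notation, and Section 3 separates the two directions. Sections 4 and 5 treat equal and arbitrary weights, respectively. Section 6 contains examples and comparisons.

## 2 Copulas and their mixtures

Write $I=[0,1]$, $\lambda$ for Lebesgue measure on $I^2$, $|E|$ for the Lebesgue measure of $E\subset I$, and $\{z\}$ for the fractional part of a number $z$. A copula $C$ is the distribution function of a probability measure $\mu_C$ on $I^2$ with uniform margins; see [13] for background. The set of copulas is denoted by $\mathfrak C$. We put $P(x,y)=xy$, $C^+(x,y)=\min(x,y)$ and $C^\top(x,y)=C(y,x)$. We say that $C$ *has positive density* if $\mu_C=c\lambda$ with $c>0$ a.e.

Let $(X,Y)$ have distribution function $C$. Choose a jointly Borel version $F_x(y)$ of the conditional distribution function of $Y$ given $X=x$. Then $F_x(y)=\partial_1C(x,y)$ a.e., and

$$\int_0^1\partial_1C(x,y)\,dx=y. \tag{5}$$

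The conditional quantile function $Q_x(t)=\min\{y\in I: F_x(y)\ge t\}$ satisfies

$$Q_x(t)\le y\iff t\le F_x(y), \tag{6}$$

and the map $\Psi(x,t)=(x,Q_x(t))$ carries $\lambda$ to $\mu_C$.

An m.c.d. copula is the distribution function $S_f$ of $(X,f(X))$, where $X$ is uniform and $f$ is a measure-preserving Borel bijection of $I$ modulo null sets. Almost everywhere,

$$\partial_1S_f(x,y)=\mathbf 1_{f(x)\le y},\qquad \partial_2S_f(x,y)=\mathbf 1_{f^{-1}(y)\le x}. \tag{7}$$

If $f$ rearranges finitely many intervals by translations, we call $S_f$ a *shuffle*.

**Definition 1** *Let $\mathfrak M_n$ be the set of copulas (1) with m.c.d. copulas $S_k$ and weights $p_k\ge0$ of sum one. Let $\mathfrak A_n$ be the subset obtained with $p_1=\dots=p_n=1/n$. For $C\in\mathfrak C$, put*

$$\alpha_n(C)=\inf_{A\in\mathfrak A_n}\|A-C\|,\qquad \beta_n(C)=\inf_{A\in\mathfrak M_n}\|A-C\|.$$

Both sets are invariant under transposition, and $\beta_n(C)$ is nonincreasing in $n$. By (7), the partial derivatives of any $A\in\mathfrak A_n$ take values in $\frac1n\mathbb Z$ a.e.

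## 3 Separating the two directions

Let $B_1,\dots,B_n\in\mathfrak C$. A *sample* of $(B_1,\dots,B_n)$ is a random vector $\mathbf Y=(X,Y_1,\dots,Y_n)$ such that $(X,Y_k)$ has distribution function $B_k$ for every $k$. The dependence among the $Y_k$ is otherwise free. Given weights $p_1,\dots,p_n$, the error of the sample relative to $C$ is

$$e(\mathbf Y,C)=\mathbb E\int_0^1\Big(\sum_kp_k\mathbf 1_{Y_k\le y}-\partial_1C(X,y)\Big)^2dy. \tag{8}$$

**Theorem 2** *Let $\mathbf Y=(X,Y_1,\dots,Y_n)$ be a sample of $(B_1,\dots,B_n)$, and let $\mathbf X=(Y,X_1,\dots,X_n)$ be a sample of $(B_1^\top,\dots,B_n^\top)$. There are shuffles $S_1^m,\dots,S_n^m$, $m\in\mathbb N$, such that, for all weights and all $C\in\mathfrak C$,*

$$\lim_{m\to\infty}\Big\|\sum_kp_kS_k^m-C\Big\|^2=e(\mathbf Y,C)+e(\mathbf X,C^\top).$$

**PROOF.** Divide $[0,1)$ into half-open intervals $I_1,\dots,I_m$ of length $1/m$. Subdivide each $I_i$ into half-open intervals $U(i;j_1,\dots,j_n)$ of lengths

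$$\mathbb P(X\in I_i,\ Y_1\in I_{j_1},\dots,Y_n\in I_{j_n}).$$

In a second copy of $[0,1)$, subdivide each $I_j$ into intervals $V(j;i_1,\dots,i_n)$ of lengths

$$\mathbb P(Y\in I_j,\ X_1\in I_{i_1},\dots,X_n\in I_{i_n}).$$

Fix $k$. Let $U^k_{ij}$ be the union of the intervals $U(i;j_1,\dots,j_n)$ with $j_k=j$. Let $V^k_{ij}$ be the union of the intervals $V(j;i_1,\dots,i_n)$ with $i_k=i$. Both sets have measure $\mu_{B_k}(I_i\times I_j)$. As $(i,j)$ varies, each of the two families partitions $[0,1)$. Hence there is a rearrangement $f_k$ of finitely many intervals that maps every $U_{ij}^k$ onto $V_{ij}^k$. Put $S_k^m=S_{f_k}$.

For every $k$, we have $f_k\in I_{j_k}$ on $U(i;j_1,\dots,j_n)$ and $f_k^{-1}\in I_{i_k}$ on $V(j;i_1,\dots,i_n)$. Therefore the vectors

$$\mathbf Y^m=(X,f_1(X),\dots,f_n(X)),\qquad \mathbf X^m=(Y,f_1^{-1}(Y),\dots,f_n^{-1}(Y))$$

give each grid cube the same probability as $\mathbf Y$ and $\mathbf X$, respectively. They thus converge in law to $\mathbf Y$ and $\mathbf X$. By (7),

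$$\Big\|\sum_kp_kS^m_k-C\Big\|^2=e(\mathbf Y^m,C)+e(\mathbf X^m,C^\top).$$

To pass to the limit, replace $\partial_1C$ in (8) by a continuous function at $L^2(\lambda)$-distance at most $\varepsilon$. Since the first coordinate of a sample is uniform, this changes $\sqrt e$ by at most $\varepsilon$ for every sample. The modified integral is a continuous function on $I^{n+1}$, so its expectations converge. Letting $\varepsilon\to0$ gives $e(\mathbf Y^m,C)\to e(\mathbf Y,C)$. The second term is treated in the same way. □

Our samples will be built by systematic sampling. Put

$$\sigma(z)=\{z\}-\tfrac12,\qquad \varphi_n(t)=\frac{\{nt\}(1-\{nt\})}{n^2}.$$

Let $U$ be uniform on $[0,1)$, and let $\pi$ be an independent, uniformly distributed permutation of $1,\dots,n$. We call the points $T_k=(\pi(k)-U)/n$ the *systematic points* of order $n$ with shift $U$.

**Lemma 3** *(i) Each $T_k$ is uniform on $I$, and for $t\in I$,*

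$$\frac1n\sum_k\mathbf 1_{T_k\le t}-t=\frac{\sigma(U)-\sigma(U+nt)}n .$$

*This variable has mean $0$, variance $\varphi_n(t)$ and modulus at most $1/n$.*

*(ii) A bounded random variable $Z$ with values in $\frac1n\mathbb Z$ and mean $t$ has variance at least $\varphi_n(t)$.*

**PROOF.** Uniformity is clear. The number of indices with $T_k\le t$ is $\lfloor nt+U\rfloor$. It equals $\lfloor nt\rfloor+1$ with probability $\{nt\}$ and $\lfloor nt\rfloor$ otherwise. This proves (i). For (ii), put $l=\lfloor nt\rfloor$ and take expectations in $(Z-l/n)(Z-(l+1)/n)\ge0$. □

## 4 Mixtures with equal weights

For $B\in\mathfrak C$, define

$$\Phi_n(B)=\int_{I^2}\big(\varphi_n(\partial_1B)+\varphi_n(\partial_2B)\big)\,d\lambda .$$

**Theorem 4** *For all $C\in\mathfrak C$ and $n\ge1$,*

$$\alpha_n(C)^2=\inf_{B\in\mathfrak C}\big(\|B-C\|^2+\Phi_n(B)\big). \tag{9}$$

*In particular, $\alpha_n(C)^2\le\Phi_n(C)$.*

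The function $t^2+\varphi_n(t)$ is the piecewise linear interpolant of $t^2$ on $\frac1n\mathbb Z$. Hence (9) expresses the distance to the nonconvex set $\mathfrak A_n$ as the value of a convex problem.

**PROOF.** Since $\Phi_n$ vanishes on $\mathfrak A_n$, the infimum is at most $\alpha_n(C)^2$.

Conversely, fix $B\in\mathfrak C$ with conditional quantile function $Q^B$. Let $X$ be uniform and independent of the systematic points $T_1,\dots,T_n$, and put $Y_k=Q^B_X(T_k)$. This defines a sample $\mathbf Y$ of $(B,\dots,B)$. For equal weights, (6) and Lemma 3(i) give

$$e(\mathbf Y,C)=\int_{I^2}\big((\partial_1B-\partial_1C)^2+\varphi_n(\partial_1B)\big)\,d\lambda.$$

The same construction for $B^\top$ gives a sample whose error relative to $C^\top$ is the corresponding integral with $\partial_2$. Theorem 2 now yields $\alpha_n(C)^2\le\|B-C\|^2+\Phi_n(B)$. □

We come to the first main result.

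**Theorem 5** *For every $n\ge1$,*

$$\sup_{C\in\mathfrak C}\alpha_n(C)^2=\frac{3n-1}{6n^3}.$$

*For $n\ge2$ the supremum is not attained.*

**PROOF.** Put $s=1/(2n)$. Let $\psi=\varphi_n$ on $[0,s]\cup[1-s,1]$ and $\psi=s^2$ on $[s,1-s]$. Then $\psi$ is concave, $\psi\ge\varphi_n$, and

$$v:=\int_0^1\psi(t)\,dt=2\int_0^st(2s-t)\,dt+(1-2s)s^2=\frac{3n-1}{12n^3}.$$

*Upper bound.* Theorem 4, Jensen's inequality and (5), applied to $C$ and $C^\top$, give

$$\alpha_n(C)^2\le\Phi_n(C)\le\int_{I^2}\big(\psi(\partial_1C)+\psi(\partial_2C)\big)\,d\lambda\le2v. \tag{10}$$

*Lower bound.* We construct copulas whose derivatives lie halfway between points of $\frac1n\mathbb Z$, except in boundary strips. Put

$$t_0=0,\qquad t_i=\frac{2i-1}{2n}\quad(1\le i\le n),\qquad t_{n+1}=1.$$

Call the indices $0$ and $n$ *outer*, and the indices $1,\dots,n-1$ *inner*.

For $r\in\mathbb N$, let $D$ be the copula of $(U,\{rU\})$ with $U$ uniform. The second variable is a function of the first. Given the second, the first is uniform on $r$ points with spacing $1/r$. Hence, almost everywhere,

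$$\partial_1D\in\{0,1\},\qquad |\partial_1D^\top(x,y)-y|\le1/r. \tag{11}$$

Give each rectangle $[t_i,t_{i+1}]\times[t_j,t_{j+1}]$ a mass equal to its area, distributed as a rescaled copy of

$$D_{ij}=\begin{cases}C^+& i\text{ inner},\ j\text{ inner},\\ D& i\text{ outer},\ j\text{ inner},\\ D^\top& i\text{ inner},\ j\text{ outer},\\ P& i\text{ outer},\ j\text{ outer}.\end{cases}$$

This defines a symmetric copula $C_r$. On the rectangle with indices $(i,j)$,

$$\partial_1C_r(x,y)=t_j+(t_{j+1}-t_j)\,\partial_1D_{ij}\Big(\frac{x-t_i}{t_{i+1}-t_i},\frac{y-t_j}{t_{j+1}-t_j}\Big).$$

Define $Z(x,y)=\partial_1C_r(x,y)$ for $s<y<1-s$, and $Z(x,y)=y$ otherwise. By (11), we have $|Z-\partial_1C_r|\le1/r$ a.e. Moreover, $Z$ is a.e. an odd multiple of $s$ on the strip $s<y<1-s$.

Let $A\in\mathfrak A_n$. On that strip, $|\partial_1A-Z|\ge s$ a.e. For almost all remaining $y$, Lemma 3(ii) and (5) give

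$$\int_0^1(\partial_1A(x,y)-y)^2\,dx\ge\varphi_n(y)=\psi(y).$$

Thus $\int(\partial_1A-Z)^2d\lambda\ge v$, and consequently

$$\|\partial_1A-\partial_1C_r\|_{L^2}\ge\sqrt v-1/r.$$

By transposition, the same holds for $\partial_2$. Therefore $\alpha_n(C_r)\ge\sqrt2(\sqrt v-1/r)$. Letting $r\to\infty$ shows that the supremum is $2v$.

*Non-attainment.* Let $n\ge2$, and suppose that equality holds throughout (10). For $0<y<s$, the tangent to $\psi$ at $y$ meets the graph only at $y$. Equality in Jensen's inequality therefore forces $\partial_1C(x,y)=y$ a.e. on $I\times(0,s)$. So $C=P$ and $\partial_2C(x,y)=x$ on this strip. But then $\varphi_n(\partial_2C)<\psi(\partial_2C)$ a.e. on $(s,1-s)\times(0,s)$. The middle inequality in (10) is thus strict, a contradiction. □

**Remark 6** Theorem 4 shows that $\alpha_n(C)=0$ whenever $n\nabla C\in\mathbb Z^2$ a.e. The converse follows by passing to an a.e. convergent subsequence of gradients. This special case is a version of the approximate Birkhoff theorem of Păunescu and Rădulescu [14]. Exact measurable decompositions need not exist [10].

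## 5 Mixtures with arbitrary weights

Let $(X,Y)$ have distribution function $C$. We call a Borel set $G\subset I^2$ *balanced* if the event $(X,Y)\in G$ is independent of $X$ and also independent of $Y$. If $\mu_C(G)>0$, this means that $\mu_C$ conditioned on $G$ again has uniform margins.

**Definition 7** *For a copula $C$ with positive density, put*

$$\kappa(C)=\inf\sum_j\mu_C(G_j)^{2/3}\lambda(G_j)^{1/3},$$

*where the infimum is taken over all finite partitions of $I^2$ into balanced sets $G_j$.*

Our second main result is the following.

**Theorem 8** *(i) Every $C\in\mathfrak C$ satisfies $\limsup_{n\to\infty}n^2\beta_n(C)^2\le1/6$.*

*(ii) If $C$ has positive density, then $\lim_{n\to\infty}n^2\beta_n(C)^2=\kappa(C)^3/6$.*

*(iii) If $C$ has positive density $c$, then $\int c^{2/3}d\lambda\le\kappa(C)\le1$, and $\kappa(C)=1$ if and only if $C=P$.*

We prepare the proof with two lemmas, each followed by one of the asymptotic bounds.

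The error in Lemma 3(i) has two terms, each of variance $1/(12n^2)$. The first does not depend on $t$. The next lemma cancels it by means of a few additional points of small weight, without introducing a bias.

Fix positive numbers $a_1,\dots,a_J$ and $w_1,\dots,w_J$ with $\sum a_j=\sum a_j/w_j=1$, and fix $\eta\in(0,1)$. Put $W=\sum w_j$. For $N\in\mathbb N$ and $1\le j\le J$, put

$$n_0=\lceil N\sqrt\eta\,\rceil,\qquad n_j=\lceil Na_j/w_j\rceil,\qquad h_j=a_j/n_j .$$

Note that $Nh_j\le w_j$ and $Nh_j\to w_j$ as $N\to\infty$.

**Lemma 9** *Let $E_1,\dots,E_J$ be a Borel partition of $I$ with $|E_j|=a_j$, and put $E_0=I$. For each $N$ there are random variables $T_{jk}$, $0\le j\le J$, $1\le k\le n_j$, with $T_{jk}$ uniform on $E_j$, such that*

$$R_N(t)=\frac\eta{n_0}\sum_k\mathbf 1_{T_{0k}\le t}+(1-\eta)\sum_{j=1}^Jh_j\sum_k\mathbf 1_{T_{jk}\le t}-t$$

*satisfies $R_N(0)=R_N(1)=0$ and $N|R_N|\le2W+1$. At every density point $t\in(0,1)$ of $E_j$, $j\ge1$,*

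$$\limsup_{N\to\infty}N\big(\mathbb E R_N(t)^2\big)^{1/2}\le\frac{w_j}{\sqrt{12}}+(W+1)\sqrt\eta . \tag{12}$$

*If the partition depends measurably on a parameter, so do the $T_{jk}$.*

**PROOF.** For $j\ge1$, let $m_j(t)=|E_j\cap[0,t]|$. Define the $T_{jk}$ by applying the quantile function of $m_j/a_j$ to systematic points of order $n_j$, with one common shift $U$. By Lemma 3(i),

$$\Delta_j(t):=h_j\sum_k\mathbf 1_{T_{jk}\le t}-m_j(t)=h_j\big(\sigma(U)-\sigma(U+m_j(t)/h_j)\big).$$

The sum $\Delta=\sum_j\Delta_j$ satisfies $\mathbb E\Delta(t)=0$ and $|\Delta|\le W/N$. Extend it by zero for $t>1$. With $L=3W/\eta$ and $\ell=L/N$, put

$$\bar\Delta(t)=\min(1,t/\ell)\,\frac1\ell\int_t^{t+\ell}\Delta(z)\,dz .$$

Then $\bar\Delta(0)=\bar\Delta(1)=0$, $\mathbb E\bar\Delta(t)=0$ and $|\bar\Delta|\le W/N$. The Lipschitz constant of $\bar\Delta$ is at most $3W/(N\ell)=\eta$. Hence

$$\Gamma(t)=t-\frac{1-\eta}{\eta}\,\bar\Delta(t)$$

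is a random increasing homeomorphism of $I$ with $\mathbb E\Gamma(t)=t$.

Define the $T_{0k}$ by applying $\Gamma^{-1}$ to systematic points of order $n_0$, chosen independently of everything above. Then $\mathbb P(T_{0k}\le t)=\mathbb E\Gamma(t)=t$, as required. The empirical distribution function of these points differs from $\Gamma$ by at most $1/n_0$. Consequently,

$$\big|R_N-(1-\eta)(\Delta-\bar\Delta)\big|\le\eta/n_0\le\sqrt\eta/N. \tag{13}$$

This gives the uniform bound. All points lie in $(0,1]$, so $R_N(0)=R_N(1)=0$. The explicit formulas also give measurability in a parameter.

Now let $t\in(0,1)$ be a density point of $E_j$. As soon as $\ell\le\min(t,1-t)$,

$$N(\Delta-\bar\Delta)(t)=\sum_{i=1}^J\frac{Nh_i}L\int_0^L\big(\sigma(V_i+\delta_i(z))-\sigma(V_i)\big)\,dz,$$

where

$$V_i=U+\frac{m_i(t)}{h_i},\qquad \delta_i(z)=\frac{m_i(t+z/N)-m_i(t)}{h_i}.$$

Each $V_i$ is uniform modulo one. Uniformly for $z\in[0,L]$, we have $\delta_j(z)\to z/w_j$, and $\delta_i(z)\to0$ for $i\ne j$. Since translation is continuous in $L^2(\mathbb R/\mathbb Z)$, the $L^2(\mathbb P)$-norm of $N(\Delta-\bar\Delta)(t)$ tends to

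$$w_j\Big\|\frac1L\int_0^L\sigma(U+z/w_j)\,dz-\sigma(U)\Big\|_{L^2(\mathbb P)}\le\frac{w_j^2}L+\frac{w_j}{\sqrt{12}} .$$

Here we used that $\sigma$ has mean zero and mean square $1/12$ over a period. As $w_j^2/L\le W\sqrt\eta$, inequality (12) follows from (13). □

**Proposition 10** *Let $G_1,\dots,G_J$ be a partition of $I^2$ into balanced sets. Assume that $C$ has positive density, or that $J=1$. Then*

$$\limsup_{n\to\infty}n^2\beta_n(C)^2\le\frac{K^3}6,\qquad\text{where } K=\sum_j\mu_C(G_j)^{2/3}\lambda(G_j)^{1/3}.$$

**PROOF.** After absorbing null sets into another part, we may assume that every $a_j=\mu_C(G_j)$ is positive. Choose $w_j=K(a_j/\lambda(G_j))^{1/3}$. Then

$$\sum_j a_j/w_j=1,\qquad\sum_j\lambda(G_j)w_j^2=K^3 .$$

Let $B_j$ be the copula of $\mu_C$ conditioned on $G_j$, and let $B_0=C$.

Since $G_j$ is balanced, the set $E_j^x=\{t:\Psi(x,t)\in G_j\}$ has measure $a_j$ for a.e. $x$. Take $X$ uniform. Given $X=x$, construct the $T_{jk}$ and $R_N^x$ of Lemma 9 for the partition $(E_j^x)$, and put $Y_{jk}=Q_X(T_{jk})$. Then $(X,Y_{jk})$ has distribution function $B_j$. Assign the weight $\eta/n_0$ to each $Y_{0k}$, and the weight $(1-\eta)h_j$ to each $Y_{jk}$ with $j\geq1$. By (6), the resulting sample has error

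$$e(\mathbf Y,C)=\int_{I^2}\mathbb E\big[R_N^x(F_x(y))^2\big]\,d\lambda(x,y).$$

For a.e. $(x,y)\in G_j$, the number $F_x(y)$ is $0$, $1$, or a density point of $E_j^x$. This is trivial if $J=1$. If $C$ has positive density, then for a.e. $x$ the function $F_x$ is a homeomorphism carrying $c(x,y)\,dy$ to Lebesgue measure. Preimages of null sets are therefore null, and the assertion follows from Lebesgue's density theorem.

Lemma 9 and the reverse Fatou lemma now give

$$\limsup_{N\to\infty}N^2e(\mathbf Y,C)\le\sum_j\lambda(G_j)\Big(\frac{w_j}{\sqrt{12}}+(W+1)\sqrt\eta\Big)^2=:M_\eta .$$

Apply the same construction to $C^\top$ and the transposed partition. It produces a sample of the copulas $B_j^\top$, with the same multiplicities, the same weights and the same bound. Thus Theorem 2 applies.

The number of components is at most $(1+\sqrt\eta)N+J+1$. Given a large $n$, take $N=\lfloor(n-J-1)/(1+\sqrt\eta)\rfloor$. We obtain

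$$\limsup_{n\to\infty}n^2\beta_n(C)^2\le2(1+\sqrt\eta)^2M_\eta .$$

The right-hand side tends to $K^3/6$ as $\eta\to0$. □

For the lower bound we need fractional partitions. Let $C$ have positive density $c$. Call a measurable function $\theta:I^2\to I$ *balanced with mass $a$* if both margins of the density $\theta c$ are a.e. equal to the constant $a$. The next lemma uses an extreme point argument familiar from the theory of measures with given margins; compare [7].

**Lemma 11** *Let $C$ have positive density. If finitely many balanced functions $\theta_j$, with masses $a_j$, add up to one, then*

$$\kappa(C)\le\sum_ja_j^{2/3}\Big(\int\theta_j\,d\lambda\Big)^{1/3}. \tag{14}$$

**PROOF.** The tuples of balanced functions with sum one and the given masses form a convex, weak\*-compact set in a finite power of $L^\infty(\lambda)$. The right-hand side of (14) is concave and weak\*-continuous on this set. By Bauer's principle [1], a continuous concave function on a nonempty compact convex set attains its minimum at an extreme point. It therefore suffices to show that extreme points consist of indicator functions.

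Suppose that a tuple does not. Then there are $i\ne j$, $\varepsilon>0$ and a set $H$ of positive measure on which $\theta_i,\theta_j,c\ge\varepsilon$. Choose an axis-parallel square, of side $2r$ say, of which $H$ fills more than three quarters. Its lower left quarter contains a set $H_0$ of positive measure such that

$$H_0,\qquad H_0+(r,0),\qquad H_0+(0,r),\qquad H_0+(r,r)$$

are disjoint subsets of $H$. Let $g$ equal $1,-1,-1,1$ on these sets, in this order, and $0$ elsewhere. Both margins of $g$ vanish. Replacing $(\theta_i,\theta_j)$ by $(\theta_i\pm\varepsilon^2g/c,\ \theta_j\mp\varepsilon^2g/c)$ gives two distinct admissible tuples whose midpoint is the original one. □

**Proposition 12** *Let $C$ have positive density, and let $A_n\in\mathfrak M_n$ satisfy $\|A_n-C\|\to0$. Then*

$$\liminf_{n\to\infty}\ n^2\int_{I^2}(\partial_1A_n-\partial_1C)^2\,d\lambda\ge\frac{\kappa(C)^3}{12}.$$

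**PROOF.** Denote the lower limit by $\gamma$ and assume that it is finite. Pass to a subsequence along which it is a limit. Further subsequences will be taken without change of notation. Write $A_n=\sum_kp_kS_{f_k}$, omitting zero weights and suppressing the dependence on $n$.

*Step 1: passage to quantiles.* For each $x$, order the indices by the values $f_k(x)$, breaking ties by index. In this order, cut $I$ into consecutive intervals $H_k(x)$ of lengths $p_k$. The conditional quantile function $Q^n_x$ of $A_n$ equals $f_k(x)$ on the interior of $H_k(x)$. The values of $\partial_1A_n(x,\cdot)$ are endpoints of these intervals.

Let $\rho_n(x,t)$ be the distance from $t$ to the nearest endpoint, and put $q=1/(c\circ\Psi)$. The map $\Psi$ is a bijection modulo null sets. It carries $\lambda$ to $\mu_C$ and $q\lambda$ to $\lambda$. In particular, $q\in L^1(\lambda)$, and

$$\int(\partial_1A_n-\partial_1C)^2d\lambda\ge\int\rho_n(x,F_x(y))^2\,d\lambda(x,y)=\int\rho_n^2\,q\,d\lambda. \tag{15}$$

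The $L^1$-distance of two quantile functions equals that of their distribution functions. Hence $Q^n\to Q$ in $L^1(\lambda)$.

We may also assume that $\max_kp_k\to0$. Indeed, along a subsequence, the distribution functions $\sum_kp_k\mathbf 1_{f_k(x)\le\,\cdot}$ converge in $L^1$ to $F_x$ for a.e. $x$. Since $F_x$ is continuous, the convergence is uniform, so the largest jump tends to zero.

*Step 2: sorting the weights.* Fix $\delta>0$ and $J\in\mathbb N$. Assign the index $k$ to the class

$$j=\min\big(\lfloor np_k/\delta\rfloor,J\big)\in\{0,\dots,J\}.$$

Let $a_j^n$ be the total weight of class $j$. Let $\chi_j^n(x,t)$ be the indicator that $t\in H_k(x)$ for some $k$ in this class. Along a subsequence, $a_j^n\to a_j$ and $\chi^n_j\to\theta_j\circ\Psi$ weak\*, where $\theta_j\ge0$ and $\sum_j\theta_j=1$.

Each $f_k$ preserves Lebesgue measure. So, for continuous $u$ on $I$,

$$\int\chi_j^n(x,t)\,u(x)\,d\lambda=a_j^n\int_0^1u=\int\chi^n_j(x,t)\,u(Q^n_x(t))\,d\lambda .$$

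Since $Q^n\to Q$ in $L^1$, we may pass to the limit and obtain

$$\int\theta_j\,u(x)\,d\mu_C=a_j\int_0^1u=\int\theta_j\,u(y)\,d\mu_C .$$

Thus $\theta_j$ is balanced with mass $a_j$. Put

$$b_j=\int\theta_j\,d\lambda=\lim_n\int\chi_j^n\,q\,d\lambda,$$

and note that $\sum_jb_j=1$.

*Step 3: the error of each class.* For $t\in H_k(x)$ with $k$ in class $j$, put

$$g_n(x,t)=(j\delta/p_k)^2\rho_n(x,t)^2.$$

Then $g_n\le n^2\rho_n^2$ and $0\le g_n\le(J\delta)^2$. The mean of $g_n(x,\cdot)$ over $H_k(x)$ is $(j\delta)^2/12$. Hence the functions

$$g_n-\frac1{12}\sum_j(j\delta)^2\chi_j^n$$

are uniformly bounded and integrate to zero over every $H_k(x)$. Because $\max_kp_k\to0$, their integrals against any continuous function tend to zero. By approximation in $L^1$, so do their integrals against $q$. Now (15) gives

$$\sum_j(j\delta)^2b_j\le12\gamma. \tag{16}$$

*Step 4: counting the components.* Put $w_j=(j+1)\delta$. A class $j<J$ has at least $na_j^n/w_j$ members, and there are at most $n$ indices in all. Therefore

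$$\sum_{j=0}^Ja_j/w_j\le1+\frac1{J\delta}.$$

We apply Lemma 11, then Hölder's inequality, and finally Minkowski's inequality with (16):

$$\kappa(C)^3\le\Big(\sum_ja_j^{2/3}b_j^{1/3}\Big)^3\le\Big(\sum_j\frac{a_j}{w_j}\Big)^2\sum_jb_jw_j^2\le\Big(1+\frac1{J\delta}\Big)^2\big(\sqrt{12\gamma}+\delta\big)^2 .$$

Let $J\to\infty$ and then $\delta\to0$. □

**PROOF of Theorem 8.** Proposition 10 with $J=1$ is (i). Taking the infimum over balanced partitions in that proposition gives the upper bound in (ii). For the lower bound, choose $A_n\in\mathfrak M_n$ with $\|A_n-C\|^2\le\beta_n(C)^2+n^{-3}$. Apply Proposition 12 to $(A_n,C)$ and to $(A_n^\top,C^\top)$, and use $\kappa(C^\top)=\kappa(C)$.

For (iii), the trivial partition gives $\kappa(C)\le1$. Hölder's inequality gives

$$\int_Gc^{2/3}d\lambda\le\mu_C(G)^{2/3}\lambda(G)^{1/3},$$

and hence the lower bound on $\kappa(C)$. In particular, $\kappa(P)=1$.

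Conversely, assume that $\kappa(C)=1$. Let $\theta$ be balanced with mass $1/2$, and put $b=\int\theta\,d\lambda$. Lemma 11, applied to $\theta$ and $1-\theta$, gives $b^{1/3}+(1-b)^{1/3}\ge2^{2/3}$. By strict concavity, $b=1/2$. Taking $\theta=1/2+g/c$, we conclude that

$$\int\frac gc\,d\lambda=0\quad\text{whenever } |g|\le c/2\text{ and both margins of }g\text{ vanish}. \tag{17}$$

For $(x,y,x',y')\in I^4$, put

$$d=\frac1{c(x,y)}-\frac1{c(x',y)}-\frac1{c(x,y')}+\frac1{c(x',y')},$$

and let $m$ be the least of these four values of $c$. Define

$$g(x,y)=\frac12\int_{I^2}m\operatorname{sgn}(d)\,dx'\,dy'.$$

Then $|g|\le c/2$. The integrand changes sign when $x$ and $x'$ are exchanged, and also when $y$ and $y'$ are exchanged. So both margins of $g$ vanish. The same symmetries, together with (17), show that

$$0=\int\frac gc\,d\lambda=\frac18\int_{I^4}m\,|d| .$$

Since $m>0$ a.e., we have $d=0$ a.e. Thus, for a.e. $(x,x')$, the difference $1/c(x,\cdot)-1/c(x',\cdot)$ is a.e. constant. This constant is zero, because $c(x,\cdot)$ and $c(x',\cdot)$ both have integral one. Hence $c$ does not depend on $x$, and the uniform second margin forces $c=1$ a.e. □

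## 6 Examples and comparisons

The first example compares the two kinds of mixtures. The other two evaluate $\kappa$.

**Example 13** For the independence copula, Theorem 4 gives $\alpha_n(P)^2\le\Phi_n(P)=1/(3n^2)$. Lemma 3(ii) and (5) give the reverse inequality. The number of components needed for a Sobolev error $\varepsilon$ therefore behaves as follows as $\varepsilon\to0$.

| Target | Weights | Number of components |
|---|---|---|
| worst case | equal | $\sim1/(\sqrt2\,\varepsilon)$ |
| $P$ | equal | $\sim1/(\sqrt3\,\varepsilon)$ |
| $P$ | arbitrary | $\sim1/(\sqrt6\,\varepsilon)$ |
| fixed $C$ with positive density | arbitrary | $\sim\kappa(C)^{3/2}/(\sqrt6\,\varepsilon)$ |

In the first three cases, the bound (2) would call for about $1/(3\varepsilon^2)$ components.

**Example 14** Let $c(x,y)=g(\{y-x\})$, where $g$ is an a.e. positive probability density on $I$. The variable $\{Y-X\}$ is independent of $X$ and independent of $Y$. So every partition according to its values is balanced. Dyadic partitions, the $L^1$-convergence of the dyadic averages of $g$, and Theorem 8(iii) give $\kappa(C)=\int_0^1g^{2/3}$. For $g(t)=\vartheta t^{\vartheta-1}$ with $\vartheta>0$, we obtain

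$$\lim_{n\to\infty}n^2\beta_n(C)^2=\frac{9\vartheta^2}{2(2\vartheta+1)^3}.$$

Thus every value in $(0,1/6]$ occurs as the limit in (4).

**Example 15** In general, $\kappa(C)$ differs from the Zador-type integral $\int c^{2/3}d\lambda$. Cut both axes at $1/3$. Let $c=2$ on the lower left cell, $c=5/4$ on the upper right cell, and $c=1/2$ on the other two.

For a balanced set $G$ of mass $a$, the masses in the four cells are

$$a\big(\tau,\ \tfrac13-\tau,\ \tfrac13-\tau,\ \tfrac13+\tau\big)\qquad\text{for some }\tau\in[0,\tfrac13].$$

Hence $\lambda(G)=a(\frac85-\frac{27}{10}\tau)$. We must therefore minimize $\sum_ja_j(\frac85-\frac{27}{10}\tau_j)^{1/3}$ subject to $\sum a_j=1$ and $\sum a_j\tau_j=2/9$. By concavity, it is optimal to take two sets, with $(a,\tau)=(\frac23,\frac13)$ and $(a,\tau)=(\frac13,0)$. Consequently,

$$\kappa(C)=\tfrac23\big(\tfrac7{10}\big)^{1/3}+\tfrac13\big(\tfrac85\big)^{1/3}\approx0.982,\qquad\text{whereas}\qquad\int c^{2/3}d\lambda\approx0.972 .$$

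**Remark 16** Theorem 8 concerns a fixed copula and makes no claim of uniformity in $C$. For $C=P$, the right-hand side of (15) equals $\sum_kp_k^3/12$, which is at least $1/(12n^2)$. Together with Theorem 5, this gives

$$\frac1{6n^2}\le\sup_{C\in\mathfrak C}\beta_n(C)^2\le\frac{3n-1}{6n^3}\qquad(n\ge1).$$

So arbitrary weights do not improve the worst-case order. We have not determined the exact value of this supremum for $n\ge2$.

**Remark 17** The order $1/n$ in Theorem 5 is special to two variables. Consider an average of $n$ copulas of $d$ pairwise m.c.d. variables. For a.e. $x_1$, its first partial derivative is the empirical distribution function of $n$ points in $I^{d-1}$. By Roth's theorem [16], such a function has $L^2$-distance at least $c_d(\log n)^{(d-2)/2}/n$ from $x_2\cdots x_d$, where $c_d>0$. The same lower bound therefore holds for the Sobolev distance of the average from the $d$-dimensional independence copula.

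## References

[1] C.D. Aliprantis and K.C. Border. *Infinite Dimensional Analysis*. Springer, Berlin, 3rd edition, 2006.

[2] J.R. Brown. Approximation theorems for Markov operators. *Pacific J. Math.*, 16(1):13–23, 1966.

[3] S. Chatterjee. A new coefficient of correlation. *J. Amer. Stat. Assoc.*, 116:2009–2022, 2021.

[4] H. Dette, K.F. Siburg, and P.A. Stoimenov. A copula-based non-parametric measure of regression dependence. *Scand. J. Stat.*, 40(1):21–41, 2013.

[5] B. Doerr, T. Friedrich, C. Klein, and R. Osbild. Unbiased matrix rounding. arXiv:cs/0604068, 2006.

[6] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730. Springer, Berlin, 2000.

[7] S. Gutmann, J.H.B. Kemperman, J.A. Reeds, and L.A. Shepp. Existence of probability measures with given marginals. *Ann. Probab.*, 19(4):1781–1797, 1991.

[8] C.-W. Kim. Uniform approximation of doubly stochastic operators. *Pacific J. Math.*, 26(3):515–527, 1968.

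[9] G. Kimeldorf and A.R. Sampson. Monotone dependence. *Ann. Stat.*, 6(4):895–903, 1978.

[10] M. Laczkovich. Closed sets without measurable matching. *Proc. Amer. Math. Soc.*, 103(3):894–896, 1988.

[11] W.G. Madow. On the theory of systematic sampling, II. *Ann. Math. Stat.*, 20(3):333–354, 1949.

[12] P. Mikusiński, H. Sherwood, and M.D. Taylor. Shuffles of Min. *Stochastica*, 13(1):61–74, 1992.

[13] R.B. Nelsen. *An Introduction to Copulas*. Springer, New York, 2nd edition, 2006.

[14] L. Păunescu and F. Rădulescu. A generalisation to Birkhoff–von Neumann theorem. *Adv. Math.*, 308:836–858, 2017.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, Palaiseau, 1981.

[16] K.F. Roth. On irregularities of distribution. *Mathematika*, 1:73–79, 1954.

[17] P. Ruankong, T. Santiwipanont, and S. Sumetkijakan. Shuffles of copulas and a new measure of dependence. *J. Math. Anal. Appl.*, 398(1):392–402, 2013.

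[18] K.F. Siburg. The monotone part of Chatterjee's rank correlation. arXiv:2610.35340, 2026.

[19] K.F. Siburg and P.A. Stoimenov. A measure of mutual complete dependence. Preprint 2008-08, TU Dortmund, 2008; *Metrika*, 71:239–251, 2010.
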